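\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}{\smallskip\noindent{\bf Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}\quad}

\begin{document}

\begin{center}
\bf\large Efficient case-control survival analysis with a general semiparametric shared frailty model -- a maximum likelihood approach
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
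\end{center}

\section*{Summary}
A case-control family study records the ages at disease onset among the relatives of age-matched case and control probands. For the shared frailty Cox model, Gorfine, Zucker and Hsu (2007) gave conditions under which a pseudo-likelihood estimator is consistent and asymptotically normal. Their theory excludes designs with a lower limit on the probands' ages, and it does not address efficiency. We prove that the nonparametric maximum likelihood estimator is strongly consistent, asymptotically normal and semiparametrically efficient, jointly for the regression coefficients, the frailty parameters and the cumulative baseline hazard. The distribution of the probands' ages is arbitrary. In age-restricted designs the frailty need not have a finite mean. For the usual frailty families no bound on the baseline hazard is required, although the likelihood may stay away from zero as the hazard tends to infinity. Our identifiability conditions on the frailty family are necessary as well as sufficient. We also prove that the weighted bootstrap is valid.

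\section*{Keywords}
Age-restricted sampling; Case-control family study; Frailty model; Nonparametric maximum likelihood; Semiparametric efficiency

\section{Introduction}
The ages at which members of a family develop a disease are usually correlated, because the members share genes and environment. When the disease is rare, this correlation is often studied by sampling diseased individuals (case probands) and disease-free individuals of the same ages (control probands), and then collecting risk factors and disease histories for their relatives. The aims are to estimate the covariate effects, the strength of the within-family dependence, and the age-specific risk. Eligibility is commonly limited by age. In the breast cancer study of Malone et al.\ (2006), for instance, the probands were between 35 and 64 years old.

A standard model for such data multiplies the Cox hazards of all members of a family by a common unobserved frailty (Hougaard, 2000). Under prospective sampling, nonparametric maximum likelihood in this model is well understood. Murphy (1994, 1995) and Parner (1998) treated gamma frailties, Kosorok et al.\ (2004) treated general univariate frailty models, and Zeng and Lin (2010) gave a general theory. The consistency proofs in this literature use the fact that the likelihood becomes small when the cumulative hazard becomes large. This is no longer true after conditioning on the probands' outcomes.

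For case-control family data, Shih and Chatterjee (2002) and Hsu et al.\ (2004) proposed iterative estimators and studied them by simulation. Gorfine, Zucker and Hsu (2007), hereafter GZH, supplied a large sample theory. They inserted a two-stage Breslow-type estimator into the score equations and showed that these equations have a consistent, asymptotically normal root. Their result assumes a known bound on the cumulative baseline hazard, finite frailty moments, an invertible Jacobian, and a large supply of very young probands. They left the theory for age-restricted designs as an open problem. Related work has dealt with unobserved genotypes (Chatterjee et al., 2006; Graber-Naidich et al., 2011), left-truncated clusters (Eriksson et al., 2015), and kernel estimation of the marginal survival function without covariates (Gorfine et al., 2017; Zucker and Gorfine, 2018). To our knowledge, no estimator has been shown to be efficient in the model of GZH, with or without an age restriction.

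In this work we show that the global maximizer of the likelihood is efficient under any distribution of the probands' ages. We do so both for the full retrospective likelihood, in which the covariate distribution is a second infinite-dimensional parameter, and for the matched conditional likelihood, which is valid in a larger model. Invertibility of the information operator is proved rather than assumed. The main new step is an upper bound on the likelihood which shows that the hazard can escape to infinity only by a change of scale. That possibility is then excluded by comparing case relatives with control relatives.

The model is set out in Section 2 and the estimator in Section 3. Section 4 states the results. Section 5 concerns age restrictions, Section 6 checks the assumptions for the common frailty families, and Section 7 contains closing remarks. The proofs are in the Appendix.

\section{Notation and model formulation}
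There are $n$ i.i.d.\ matched sets, and we describe a generic one. It consists of a case family ($d=1$) and a control family ($d=0$). The case proband has onset at age $A\in(0,\tau]$, and the control proband is disease-free at that age. Family $d$ has $m_d\in\{1,\ldots,m\}$ relatives. Member $j$ has covariate vector $Z_{dj}\in\RR^p$, where $j=0$ denotes the proband. Relative $j$ has onset age $T^0_{dj}$ and censoring age $C_{dj}\le\tau$, and we observe $T_{dj}=T^0_{dj}\wedge C_{dj}$ and $\delta_{dj}=I(T^0_{dj}\le C_{dj})$. Let $X$ be the observed data for the set, and let $W_d$ consist of $m_d$ and all the covariates and censoring ages of family $d$.

In the population the frailty $\omega$ has law $F_\theta$ on $[0,\infty)$, with $\theta\in\RR^q$. Given $\omega$, a person with covariate $z$ has cumulative hazard $\omega\Lambda(t)e^{\beta^Tz}$, where $\Lambda$ is unspecified. Put $\gamma=(\beta,\theta)$, and mark true values by $^\circ$. Define
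\[
\mu_k(h;\theta)=\int\omega^ke^{-h\omega}dF_\theta(\omega),\qquad
\psi_k=\frac{\mu_{k+1}}{\mu_k},\qquad \kappa(h;\theta)=h\psi_0(h;\theta).
\]
We often suppress $\theta$. Also put
\[
H_{d0}=\Lambda(A)e^{\beta^TZ_{d0}},\quad
H_{dj}=\Lambda(T_{dj})e^{\beta^TZ_{dj}}\ (j\ge1),\quad
H_d=\sum_{j\ge0}H_{dj},\quad N_d=\sum_{j\ge1}\delta_{dj}.
\]
Given $(A,W_0,W_1)$, the two families are independent, and the frailty of family $d$ has the law obtained by conditioning on the proband's outcome:
\begin{equation}\label{tilt}
\omega^de^{-\omega H_{d0}}\,dF_\theta(\omega)/\mu_d(H_{d0}).
\end{equation}
Given the frailty as well, the relatives' onset ages are independent with the above hazards.

Our basic assumptions are these.
\begin{enumerate}
\item The covariates lie in a compact cube $\cZ$, and $\gamma^\circ$ is interior to a compact parameter set $\mathcal B\times\Theta$. The function $\Lambda^\circ$ is continuous, with $\Lambda^\circ(0)=0<\Lambda^\circ(t)<\infty$ for $t\in(0,\tau]$.
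\item The event $\cE=\{C_{01}=\tau\}$ has positive probability. Conditionally on $\cE$, for every $u\ne0$, the variable $u^TZ_{00}$ is not a.s.\ constant, and $u^TZ_{01}$ either equals $u^TZ_{00}$ a.s.\ or is not a.s.\ a function of $(A,Z_{00})$.
\item (a) If $\lambda>0$ and $\mu_0(\lambda h;\theta)=\mu_0(h;\theta^\circ)$ for all $h$, then $\theta=\theta^\circ$.

(b) The $q+2$ functions $1$, $\kappa(h;\theta^\circ)$ and $\partial\log\mu_0(h;\theta^\circ)/\partial\theta_l$, $l=1,\ldots,q$, are linearly independent on $(0,\infty)$.
\end{enumerate}
Assumption 2 admits both family-level and individual-level covariates. Assumption 3 says that a change in $\theta$ is not merely a rescaling of the frailty, either globally or to first order. Three regularity conditions, Assumptions 4--6, are stated in Section 8.1. We fix $\nu\ge1$ such that $\nu^{-1}\le e^{\beta^Tz}\le\nu$ on $\mathcal B\times\cZ$.

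\subsection{The likelihood for the proband data}
Let
\[
\chi_d(a,z)=e^{d\beta^Tz}\mu_d\{\Lambda(a)e^{\beta^Tz}\},\qquad r=\chi_1/\chi_0 .
\]
We consider two models for $(A,W_0,W_1)$.

In {\it Model I} the probands come from a population with an unspecified covariate distribution $G$. The law of $A$ is unspecified. Given $A$, the vectors $W_0$ and $W_1$ are independent, and $Z_{d0}$ has law $\chi_d(A,z)dG(z)/D_d(A)$, where $D_d(a)=\int\chi_d(a,z)dG(z)$. The law of the rest of $W_d$ given $(A,Z_{d0})$ is unspecified and is the same for both $d$. The proband likelihood is
\[
L^{(1)}_{\rm I}=\prod_{d=0}^1\frac{G\{Z_{d0}\}\chi_d(A,Z_{d0})}{D_d(A)} .
\]

{\it Model II} assumes only what is needed for the conditional likelihood of Prentice and Breslow (1978), which is the one used by GZH:
\[
L^{(1)}_{\rm II}=\frac{r(A,Z_{10})}{r(A,Z_{10})+r(A,Z_{00})}.
\]
That is, $(A,W_0,W_1)$ has density $2L^{(1)}_{\rm II}$ with respect to an unspecified probability measure that is symmetric in $W_0$ and $W_1$. This allows the covariate distribution to vary with age and with unrecorded matching factors. The ratio $L^{(1)}_{\rm I}/L^{(1)}_{\rm II}$ is symmetric, so Model I is contained in Model II. In both models the laws of $(A,W_0)$ and $(A,W_1)$ are mutually absolutely continuous.

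\subsection{The likelihood for the data from the relatives}
Integration with respect to (\ref{tilt}) gives
\[
L^{(2)}=\prod_{d=0}^1\Bigg[\frac{\mu_{N_d+d}(H_d)}{\mu_d(H_{d0})}\prod_{j=1}^{m_d}\big(\Lambda\{T_{dj}\}e^{\beta^TZ_{dj}}\big)^{\delta_{dj}}\Bigg].
\]
As usual in nonparametric likelihood, the densities of $\Lambda$ and $G$ have been replaced by point masses. For $G$ this follows Vardi (1985).

\section{The proposed approach}
Write $\eta=(\gamma,\Lambda,G)$, with $G$ omitted in Model II. The estimator $\hat\eta$ maximizes the product of $L^{(1)}L^{(2)}$ over the $n$ matched sets. The maximum is taken over $\gamma\in\mathcal B\times\Theta$, over step functions $\Lambda$ that jump at the relatives' observed failure times and satisfy $\Lambda(\tau)\le\Lambda_{max}$, and over distributions $G$ on the probands' observed covariates. The value $\Lambda_{max}=\infty$ is allowed under a condition satisfied by all the families in Section 6.

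The unbounded case needs care. For the gamma frailty, $\mu_k(h)$ is proportional to $(1+\theta h)^{-k-1/\theta}$. If $\Lambda(A)>0$ and $\Lambda$ is replaced by $v\Lambda$, then $L^{(1)}L^{(2)}$ has a {\it positive} limit as $v\to\infty$. The limit is the likelihood for the infinite frailty measure $\omega^{1/\theta-1}d\omega$, for which (\ref{tilt}) is still a probability law. Thus the true model has competitors at infinity.

For inference we use the weighted bootstrap, as in Kosorok et al.\ (2004) and GZH, with one weight per matched set. Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ positive variables, independent of the data, with mean 1, variance 1 and finite fourth moment. Unit exponential weights qualify. The bootstrap estimator $\hat\eta^\xi$ maximizes the log-likelihood in which the $i$th set has weight $\xi_i$.

\section{Asymptotic properties}
\begin{theo}\label{main}
Suppose that Model I or Model II holds, together with Assumptions 1--6, and let $\hat\eta$ be the estimator for that model.
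\begin{itemize}
\item[(a)] With probability one, a maximizer exists for all large $n$, and every sequence of maximizers satisfies $\hat\gamma\to\gamma^\circ$ and $\sup_{t\le\tau}|\hat\Lambda(t)-\Lambda^\circ(t)|\to0$.
\item[(b)] $\sqrt n(\hat\gamma-\gamma^\circ,\hat\Lambda-\Lambda^\circ)$ converges weakly in $\RR^{p+q}\times\ell^\infty[0,\tau]$ to a tight mean-zero Gaussian limit. The covariance matrix $V$ of the first component is nonsingular.
\item[(c)] $(\hat\gamma,\hat\Lambda)$ is regular and attains the semiparametric efficiency bound of the model.
\item[(d)] The conditional law of $\sqrt n(\hat\gamma^\xi-\hat\gamma,\hat\Lambda^\xi-\hat\Lambda)$ given the data converges in probability to the limit law in (b).
\end{itemize}
\end{theo}
The law of $A$ may be continuous, discrete, or concentrated at a single age, and one relative per proband is enough. The next result shows that Assumption 3 cannot be weakened, and that the conditional likelihood loses information when Model I holds.

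\begin{pro}\label{sharp}
(a) Let Assumptions 1, 4 and 5 hold. If Assumption 3(a) fails, then $\theta$ is not identified. If Assumption 3(b) fails, then there is no regular estimator of $\theta$.

(b) Let Model I and Assumptions 1--6 hold, and let $V_{\rm I}$ and $V_{\rm II}$ be the asymptotic covariance matrices of the two estimators of $\gamma$. Then $V_{\rm II}-V_{\rm I}$ is positive semidefinite. It is nonzero whenever the support of $\beta^{\circ T}Z_{00}$ has infinitely many points.
\end{pro}

The proof of Theorem \ref{main} has three main stages.
\begin{description}
\item[Claim A.] The normalized log-likelihood is bounded above by a constant minus a term that controls the shape of $\Lambda$, though not necessarily its scale.
\item[Claim B.] After rescaling, every limit point of the maximizers reproduces the true law of the data. No infinite frailty measure can do this, and consistency follows.
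\item[Claim C.] The information operator has a bounded inverse.
\end{description}
Parts (b)--(d) then follow from a linear representation of $\hat\eta-\eta^\circ$. The comparison with a discretized true parameter in Claim B, and the use of the Fredholm alternative in Claim C, are taken from Murphy (1994, 1995) and Parner (1998).

\section{Restricted sampling of probands}
Let $\pi(s)=\E[I(A<s)\sum_{d}\sum_{j\ge1}I(T_{dj}\ge s)]$. The first-stage estimator of GZH uses, at age $s$, only families whose proband is younger than $s$. Accordingly, Assumption 7 of their appendix requires in particular that
\begin{equation}\label{gzh}
\int_0^\tau\pi(s)^{-1}d\Lambda^\circ(s)<\infty .
\end{equation}
This fails if $A\ge s_0>0$. With exact age matching it also fails under ordinary unrestricted sampling. Suppose that the frailty has a finite mean and that the case probands are selected from the incident cases with any age-dependent probability. Then the density of $A$ with respect to $d\Lambda^\circ$ is at most a constant times $D_1(a)\le\nu\mu_1(0)$. Hence $\pi(s)$ is at most a constant times $\Lambda^\circ(s)$, and the integral in (\ref{gzh}) diverges.

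Theorem \ref{main} needs no condition of this kind. In fact an age restriction helps, because (\ref{tilt}) has moments of all orders when $H_{d0}>0$. If $A\ge s_0>0$, the theorem asks only for a frailty moment of some order $\alpha>0$. If the ages extend down to zero, it asks for $m+3$ moments, one more than GZH. These moments are not needed for asymptotic normality alone.

\begin{coro}\label{cor}
Suppose that all the assumptions except Assumption 5 hold. For every sufficiently small fixed $s_0>0$, the estimator computed from the matched sets with $A\ge s_0$ has properties (a), (b) and (d) of Theorem \ref{main}.
\end{coro}
\pf On $\cE\cap\{A\ge s_0\}$, consider the vectors $u$ for which $u^TZ_{00}$ is constant, and those for which $u^TZ_{01}$ is a function of $(A,Z_{00})$. These two subspaces decrease as $s_0\downarrow0$, so they eventually equal the corresponding subspaces for $\cE$. Thus Assumption 2 holds for the retained sets. These sets are i.i.d.\ from a model satisfying Assumption 5(R). Their number is independent of their values, and its ratio to $n$ tends a.s.\ to $\Pr(A\ge s_0)>0$. Apply Theorem \ref{main}.\done

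\section{Examples}
Let $\Theta$ be a compact subinterval of $(0,\infty)$, or of $(0,1)$ for the positive stable family. The following families satisfy Assumptions 3, 4 and 6 with $\Lambda_{max}=\infty$.
\begin{center}
\begin{tabular}{llll}
\hline
Family & $\mu_0(h;\theta)$ & $\kappa(h;\theta)$ & $\lim_{h\to\infty}\kappa$\\ \hline
Gamma & $(1+\theta h)^{-1/\theta}$ & $h/(1+\theta h)$ & $1/\theta$\\
Inverse Gaussian & $\exp\{(1-\sqrt{1+2\theta h})/\theta\}$ & $h/\sqrt{1+2\theta h}$ & $\infty$\\
Log-normal & $\E e^{-h\omega}$, $\log\omega\sim N(0,\theta)$ & increasing & $\infty$\\
Positive stable & $\exp(-h^\theta)$ & $\theta h^\theta$ & $\infty$\\ \hline
\end{tabular}
\end{center}
For the log-normal family, $\kappa(e^x)$ is the hazard rate of $\log U-\log\omega$, where $U$ is an independent unit exponential. This variable has a log-concave density, so $\kappa$ is nondecreasing. It is unbounded because $\mu_0(h)=O(h^{-k})$ for all $k$. Monotonicity in $h$ and continuity in $\theta$ give the limit required in Assumption 6.

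The first three families satisfy Assumption 5(U), so they are covered under every age design. For them, $\log\{\mu_2(0)/\mu_1(0)^2\}$ is scale invariant and has a positive derivative in $\theta$. This gives Assumption 3(a). It also gives 3(b), on putting $h=0$ and $k=0,1,2$ in (\ref{null}) below. For the positive stable family, Assumption 3(a) is clear, and 3(b) is the linear independence of $1$, $h^\theta$ and $h^\theta\log h$. This family has infinite mean. It is covered by Theorem \ref{main} in age-restricted designs and by Corollary \ref{cor} otherwise.

GZH assumed a frailty density with $f(\omega;\theta)\sim C\omega^{b-1}$ as $\omega\to0$, which excludes the last three rows of the table. If their condition holds uniformly in $\theta$, with $b$ and $C$ positive and continuous in $\theta$, then $\mu_k(h)\sim C\Gamma(b+k)h^{-b-k}$ uniformly. Hence $\kappa\to b$ uniformly, and $\Lambda_{max}=\infty$ is again allowed.

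\section{Discussion}
Maximum likelihood gives efficient estimates and valid bootstrap inference for the shared frailty model in matched case-control family studies, including the age-restricted designs met in practice. The choice between the two likelihoods depends on whether a common covariate distribution across matched sets is credible. If it is, the full likelihood is preferable by Proposition \ref{sharp}. If not, the conditional likelihood remains valid and is efficient in Model II.

The price of efficiency is computational, since the hazard estimator of GZH is explicit for given $\gamma$ while ours requires numerical maximization. We have not studied finite-sample performance.

\section{Appendix: Asymptotic theory}
\subsection{Assumptions and background}
The remaining assumptions are as follows.
\begin{enumerate}
\setcounter{enumi}{3}
\item The map $\theta\mapsto F_\theta$ is weakly continuous, $F_\theta\{0\}<1$, and $\sup_\Theta\int\omega^\alpha dF_\theta<\infty$ for some $\alpha\in(0,1]$. For $\theta$ near $\theta^\circ$ and complex $h$ with ${\rm Re}\,h>0$, the first two $\theta$-derivatives of $\mu_0(h;\theta)$ exist and are continuous in $(h,\theta)$.
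\item At least one of the following holds.

(R) $A\ge s_0$ a.s.\ for some $s_0>0$.

(U) $\sup_\Theta\mu_{m+3}(0;\theta)<\infty$, the laws $F_\theta$ have densities $f(\omega;\theta)$ with respect to a fixed measure, and $\theta\mapsto(1+\omega)^{m+3}f(\omega;\theta)$ is twice continuously differentiable into $L_1$ near $\theta^\circ$.
\item Either $\Lambda^\circ(\tau)<\Lambda_{max}<\infty$, or $\Lambda_{max}=\infty$ and both of the following hold.

(i) The ratio $\kappa(h;\theta)/\kappa(h';\theta)$ is bounded over $1\le h\le h'$ and $\theta\in\Theta$.

(ii) There is a function $b:\Theta\to(0,\infty]$ such that $\kappa(h_n;\theta_n)\to b(\theta)$ whenever $h_n\to\infty$ and $\theta_n\to\theta$.
\end{enumerate}

We treat the two models together. For Model II, delete all coordinates and terms that refer to $G$. The letters $K$ and $c$ denote positive constants that may change from line to line. We abbreviate $\sum_d\sum_{j\ge1}\delta_{dj}\phi(T_{dj})$ to $\sum\delta\,\phi(T)$.

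Let $P$ be the true law of $X$, and put $\Pn f=n^{-1}\sum_i\xi_if(X_i)$. Until Section 8.5 the weights are either the bootstrap weights or identically 1, and $\hat\eta$ is the corresponding maximizer. Let $a^*$ be a median of $A$ given $\cE$. Define measures $\sN_n$, $\sM_n$ and $\sQ_n$ by
\[
\int\phi\,d\sN_n=\Pn\sum\delta\,\phi(T),\quad
\int\phi\,d\sM_n=\Pn I(A\ge a^*)\delta_{01}\phi(T_{01}),\quad
\int\phi\,d\sQ_n=\Pn\sum_d\phi(Z_{d0}),
\]
and let $\sN$, $\sM$ and $\sQ$ be their expectations. Define $R_\eta(X)$ by
\[
\log(L^{(1)}L^{(2)})=\sum\delta\log\Lambda\{T\}+\sum_d\log G\{Z_{d0}\}+R_\eta(X).
\]
Then $\hat\eta$ maximizes
\begin{equation}\label{ell}
\ell_n(\eta)=\int\log\frac{\Lambda\{t\}}{\sN_n\{t\}}\,d\sN_n(t)+\int\log\frac{G\{z\}}{\sQ_n\{z\}}\,d\sQ_n(z)+\Pn R_\eta .
\end{equation}
Multiplying $G$ by a constant changes neither $\ell_n$ nor the law of the data.

We use the following facts, with theorem numbers from van der Vaart and Wellner (1996). Here $BV$ denotes the everywhere-defined functions of bounded variation, normed by the supremum norm plus the total variation.
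\begin{description}
\item[(E1)] Bounded subsets of $BV$ and of $C^p(\cZ)$ have finite bracketing numbers and are Donsker (2.7.5, 2.7.1). A Lipschitz function of finitely many uniformly bounded Donsker classes is Donsker (2.10.6). A uniformly bounded Donsker class remains Donsker after multiplication by $\xi$ (2.9.2).
\item[(E2)] Let $\mathcal F_k$ consist of the functions $\varphi(x_1,\ldots,x_k)$, where $\varphi$ is $k$-Lipschitz and bounded by $k$, and each $x_l$ is a function of one coordinate of $X$ with $BV$ norm at most $k$. This class has finite $L_1$ bracketing numbers. Hence $\sup_{\mathcal F_k}|\Pn f-Pf|\to0$ a.s., for every $k$ (2.4.1).
\item[(E3)] The supremum distances between the distribution functions of $\sN_n$ and $\sN$, and of $\sM_n$ and $\sM$, have fourth moments $O(n^{-2})$ (2.14.1). By the Borel--Cantelli lemma they are $o(n^{-1/5})$ a.s.
\end{description}

\subsection{Technical preliminaries}
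Each $\mu_k$ is positive and continuous on $(0,\infty)\times\Theta$ and analytic in $h$. The function $\psi_0$ is nonincreasing, since its derivative is minus a variance. Also $\kappa>0$ and $\kappa(0+)=0$, so $\kappa$ is not constant. Near $\theta^\circ$, Assumption 4 implies that the $\theta$-derivatives of $\mu_0$ are analytic in $h$. By Cauchy's formula, all their $h$-derivatives are jointly continuous.

Given proband age $a$, proband covariate $z_0$ and own covariate $z_1$, a relative in family $d$ has survival function
\[
\bar F_d(t)=\mu_d\{h_0+\Lambda(t)e^{\beta^Tz_1}\}/\mu_d(h_0),\qquad h_0=\Lambda(a)e^{\beta^Tz_0}.
\]
Since $\mu_0'=-\mu_1$, we have, for continuous $\Lambda$,
\begin{equation}\label{key}
-d\bar F_0(t)=\psi_0(h_0)\,e^{\beta^Tz_1}\,\bar F_1(t)\,d\Lambda(t).
\end{equation}
This is a case-control form of the device by which Honor\'e (1993) removed the frailty from multiple-spell data. Zucker and Gorfine (2018) use a related identity that involves a derivative in the proband's age.

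In the next two identification arguments, ``almost every $(a,z_0,z_1)$'' refers to the law of $(A,Z_{00},Z_{01})$ given $\cE$. By mutual absolute continuity, the corresponding law for case families has the same null sets.

\begin{lem}\label{ident}
Let $F_*$ be a possibly infinite measure on $[0,\infty)$, with $F_*(0,\infty)>0$, whose Laplace transform $\mu_0^*$ is finite on $(0,\infty)$. Let $B$ be continuous and nondecreasing, with $B(0)=0<B(t)$ for $t>0$. Suppose that for both $d$, the triple $(\beta,F_*,B)$ gives a.s.\ the true conditional law of the relatives' data given $(A,W_d)$. Then $F_*$ is finite, $\beta=\beta^\circ$, and for some $\lambda>0$
\[
B=\lambda\Lambda^\circ,\qquad \mu_0^*(\lambda h)=\mu_0^*(0)\mu_0(h;\theta^\circ)\quad\mbox{for all }h>0.
\]
\end{lem}
\pf For almost every $(a,z_0,z_1)$, the functions $\bar F_0$ and $\bar F_1$ agree with the true ones on $[0,\tau]$. Identity (\ref{key}) is valid for $F_*$ as well. Therefore
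\[
\psi_0^*\{B(a)e^{\beta^Tz_0}\}\,e^{\beta^Tz_1}B(t)=\psi_0\{\Lambda^\circ(a)e^{\beta^{\circ T}z_0};\theta^\circ\}\,e^{\beta^{\circ T}z_1}\Lambda^\circ(t),\qquad t\le\tau .
\]
It follows that $B=\lambda\Lambda^\circ$ and that, with $u=\beta-\beta^\circ$, the quantity $u^Tz_1$ is a function of $(a,z_0)$. Assumption 2 gives $u^Tz_1=u^Tz_0$.

Equality of the two versions of $\bar F_0$ now says that $\mu_0^*(\lambda e^{u^Tz_0}h)/\mu_0(h;\theta^\circ)$ is constant on an interval. By analyticity it is constant on $(0,\infty)$. Letting $h\downarrow0$ shows that $F_*$ is finite and that the constant is $\mu_0^*(0)$. Since $\mu_0^*$ is strictly decreasing, only one value of $u^Tz_0$ is possible. Assumption 2 gives $u=0$.\done

We next set up the local calculus. Let $\HH=\RR^{p+q}\times BV[0,\tau]\times C^p(\cZ)$, with elements $g=(g_0,g_1,g_2)$. For a triple $\zeta$ consisting of a vector and two finite signed measures, put
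\[
\zeta(g)=\zeta_0^Tg_0+\int g_1d\zeta_1+\int g_2d\zeta_2,\qquad\|\zeta\|=\sup_{\|g\|\le1}|\zeta(g)|.
\]
We regard $\eta$ as such a triple, and we allow $G$ to be unnormalized in local calculations. Convergence of $\gamma$, uniform convergence of $\Lambda$ and weak convergence of $G$ together imply convergence in this norm. For $G$ this follows from the Arzel\`a--Ascoli theorem. Write $g\cdot\eta=(g_0,\,g_1d\Lambda,\,g_2dG)$.

\begin{lem}\label{smooth}
Near $\eta^\circ$, the derivative of $R_\eta(X)$ in the direction $\zeta$ is $\zeta(\dot R_\eta)$, where $\dot R_\eta=\dot R_\eta(X)\in\HH$ is uniformly bounded. Moreover, uniformly in $X$,
\[
\|\dot R_{\eta^\circ+\zeta}-\dot R_{\eta^\circ}-\ddot R\zeta\|=o(\|\zeta\|),
\]
where the linear maps $\ddot R=\ddot R(X)$ are uniformly bounded and satisfy $\zeta'(\ddot R\zeta)=\zeta(\ddot R\zeta')$.
\end{lem}
\pf The functions $\mu_k$ appearing in $R_\eta$ have $k\le m+1$. Under (R), their arguments lie in a compact subset of $(0,\infty)$. Under (U), their arguments are bounded and they are $C^2$ in $(h,\theta)$ up to $h=0$.

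The map $(\gamma,\Lambda(A))\mapsto\chi_d(A,\cdot)$ is $C^2$ into $C^p(\cZ)$. This is clear under (R). Under (U), a derivative in $z$ acts on $\mu_k(h)$ as a multiple of $h\,\partial/\partial h$. It therefore only multiplies $e^{-\omega h}$ by a polynomial in $\omega h$, and it requires no further moments.

Now $R_\eta$ is a $C^2$ function of $\gamma$ and the values $\Lambda(U)$, where $U$ runs through $A$ and the $T_{dj}$, minus $\sum_d\log D_d(A)$ in Model I. Here $D_d(A)$ is the bounded bilinear pairing of $\chi_d(A,\cdot)$ with $G$, and it is bounded away from zero. The chain rule gives
\[
\dot R_\eta=\Big(\frac{\partial R_\eta}{\partial\gamma},\quad
t\mapsto\sum_U\frac{\partial R_\eta}{\partial\Lambda(U)}I(t\le U),\quad
z\mapsto-\sum_d\frac{\chi_d(A,z)}{D_d(A)}\Big).
\]
A second differentiation, with uniform continuity on compact sets, gives the remaining assertions.\done

The score along the path $\eta+s\,g\cdot\eta$ is
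\[
S_\eta g=\sum\delta\,g_1(T)+\sum_dg_2(Z_{d0})+(g\cdot\eta)(\dot R_\eta).
\]
Write $S=S_{\eta^\circ}$. Then $Sg$ is the sum of a proband part and two family parts. Given $(A,W_0,W_1)$, the family parts are independent and have mean zero. The proband part has mean zero given $A$. In Model II it has mean zero given $A$ and the unordered pair $\{W_0,W_1\}$.

Varying the single argument $\Lambda(A)$, while holding the $\Lambda(T_{dj})$ fixed, still gives a probability law for $X$ given $A$. Hence $\partial R_\eta/\partial\Lambda(A)$ has conditional mean zero at $\eta^\circ$. The last two components of $-P\dot R_{\eta^\circ}$ are therefore
\[
w_1(t)=P\sum_d\sum_{j\ge1}I(T_{dj}\ge t)e^{\beta^{\circ T}Z_{dj}}\psi_{N_d+d}(H_d),\qquad
w_2(z)=P\sum_d\frac{\chi_d(A,z)}{D_d(A)},
\]
evaluated at $\eta^\circ$. They belong to $BV$ and $C^p(\cZ)$, and both are bounded away from zero. For $w_1$ this uses $\Pr(\cE)>0$. The identity $PSg=0$ yields
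\begin{equation}\label{comp}
d\sN=w_1d\Lambda^\circ,\qquad d\sQ=w_2dG^\circ .
\end{equation}
On $\cE\cap\{A\ge a^*\}$, the conditional density of $T^0_{01}$ with respect to $d\Lambda^\circ$ is at least $\nu^{-1}\mu_1\{2\nu\Lambda^\circ(\tau)\}$. Hence $\sM\ge c\,\sN$ as measures.

\begin{lem}\label{zero}
If $Sg=0$ a.s.\ and $\int g_2dG^\circ=0$, then $g\cdot\eta^\circ=0$.
\end{lem}
\pf Write $g_0=(u,\vartheta)$. The three parts of $Sg$ are uncorrelated, so each vanishes. Consequently, for almost every $(a,z_0,z_1)$, the derivatives of $\bar F_0(t)$ and $\bar F_1(t)$ along the path are zero for all $t\le\tau$. Let $e(a,z_0)$ be the derivative of $\log\psi_0(h_0)$. Integrating (\ref{key}) over $[0,t]$ and differentiating along the path gives
\[
\int_0^t\{e(a,z_0)+u^Tz_1+g_1(s)\}\bar F_1(s)\,d\Lambda^\circ(s)=0,\qquad t\le\tau .
\]
Thus $g_1$ equals a constant $\lambda$ almost everywhere, and $u^Tz_1$ is a function of $(a,z_0)$. By Assumption 2, $u^Tz_1=u^Tz_0$.

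The vanishing of the derivative of $\log\bar F_0$ now says that
\[
\vartheta^T\partial_\theta\log\mu_0(h;\theta^\circ)-(\lambda+u^Tz_0)\,\kappa(h;\theta^\circ)
\]
is constant on an interval, and hence on $(0,\infty)$. Assumption 3(b) gives $\vartheta=0$ and $\lambda+u^Tz_0=0$. Assumption 2 then gives $u=0$ and $\lambda=0$.

In Model I the proband part reduces to $\sum_d[g_2(Z_{d0})-\E\{g_2(Z_{d0})\mid A\}]$. Its two terms are independent given $A$. So $g_2$ is $G^\circ$-a.e.\ constant, and the constant is zero.\done

\subsection{Consistency}
Throughout this section we work on the event of probability one on which (E2) and (E3) hold, and we take $n$ large. Under (R), some failure then precedes $s_0$, so $\Lambda(A)>0$ for every candidate $\Lambda$.

For $\eta$ in the maximization domain, define
\[
v=1\vee\Lambda(\tau),\qquad\bar\kappa=\kappa(2\nu v;\theta),\qquad
J=\int\log\frac{v}{\Lambda(t)}\,d\sM_n(t),\qquad
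\Delta=\sup\log\frac{\chi_d(a,z)}{\chi_d(a,z')}.
\]
The supremum is over $d$, over $z,z'\in\cZ$, and over $a\in[s_0,\tau]$ under (R) or $a\in(0,\tau]$ under (U). By Assumption 6(i), or by compactness if $\Lambda_{max}<\infty$,
\begin{equation}\label{kap}
c\le\kappa(h)\le K\kappa(h')\qquad\mbox{for }1\le h\le h'\le2\nu v .
\end{equation}

\medskip\noindent{\bf Claim A:} For all large $n$ and all $\eta$ in the maximization domain,
\[
\ell_n(\eta)\le K-c(\bar\kappa+J),\qquad\Delta\le K(\bar\kappa+J).
\]

\pf Put $x(t)=\Lambda\{t\}/\Lambda(t)$. Let $\Phi_d$ be the mean of $\prod_{j\ge1}(\omega H_{dj})^{\delta_{dj}}e^{-\omega H_{dj}}$ under (\ref{tilt}). Every factor in this product is at most 1, so $\Phi_d\le1$. We have $\ell_n=E_1+E_2+E_3$, where
\[
E_1=\int\log\frac{x(t)}{\sN_n\{t\}}d\sN_n(t),\quad
E_2=\Pn\sum_d\log\Phi_d,\quad
E_3=\Pn\sum_d\log\frac{G\{Z_{d0}\}\chi_d(A,Z_{d0})}{\sQ_n\{Z_{d0}\}D_d(A)} .
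\]
In Model II, $E_3$ is replaced by $\Pn\log L^{(1)}_{\rm II}\le0$. We show that $E_2$ loses a fixed multiple of $\bar\kappa+J$, whereas $E_1$ and $E_3$ gain at most an arbitrarily small multiple.

\step{The term $E_1$}
Let $Y_n(t)=n^{-1}+\sM_n[0,t)$, which is bounded above. We first show that
\begin{equation}\label{logY}
\int\log^2Y_n\,d\sN_n\le K .
\end{equation}
By (E3), the set where $\sN[0,t]\le n^{-1/5}$ has $\sN_n$-measure at most $2n^{-1/5}$, and the integrand there is at most $\log^2n$. Off this set, (E3) and $\sM\ge c\,\sN$ give $Y_n(t)\ge c\,\sN_n[0,t]$. Since $\int(\log^-\sN_n[0,t])^2d\sN_n(t)\le\int_0^1\log^2y\,dy$, the bound (\ref{logY}) follows.

There are at most $2mn$ jump points. At each of them $x(t)\le1$ and $x(t)\le\log\{\Lambda(t)/\Lambda(t-)\}$. Therefore
\[
\sum_tY_n(t)x(t)\le2m+\int\sum_{t>s}x(t)\,d\sM_n(s)\le2m+J .
\]
Fix $\rho\in(0,1)$ and use $\log y\le\rho Y_ny-\log(\rho Y_n)$. With the Cauchy--Schwarz inequality and (\ref{logY}), we obtain, for every set $\mathcal A$ of values of $X$,
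\begin{equation}\label{E1}
\Pn I_{\mathcal A}\sum\delta\log\frac{x(T)}{\sN_n\{T\}}\le\rho(2m+J)+K_\rho(\Pn I_{\mathcal A})^{1/2}.
\end{equation}
In particular, $E_1\le\rho J+K_\rho$.

\step{The term $E_2$}
We discard the case families and use two disjoint groups of control families. Put $v^*=1\vee\Lambda(a^*)$.

The first group has $A\le a^*$, $T_{01}=\tau$ and $\delta_{01}=0$. It has positive probability. Keeping only the factor $j=1$ gives $\Phi_0\le\mu_0(H_{00}+H_{01})/\mu_0(H_{00})$. If $\Lambda(\tau)\ge1$, then $H_{00}\le\nu v^*$ and $H_{01}\ge v/\nu$. Since $\psi_0$ is nonincreasing,
\[
-\log\Phi_0\ge\int_{\nu v^*}^{\nu v^*+v/\nu}\psi_0(h)\,dh .
\]
The integral is at least $(v/\nu)\psi_0(2\nu v)=\bar\kappa/(2\nu^2)$. By (\ref{kap}) it is also at least $c\log(v/v^*)-K$. Averaging these bounds gives
\begin{equation}\label{g1}
\log\Phi_0\le K-c\bar\kappa-c\log(v/v^*).
\end{equation}
If $\Lambda(\tau)<1$, then $v=v^*=1$ and $\bar\kappa\le K$, so (\ref{g1}) holds trivially.

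The second group has $A\ge a^*$ and $\delta_{01}=1$. As $ye^{-y}\le y^\alpha$, we have $\Phi_0\le H_{01}^\alpha M$, where $M$ is the moment of order $\alpha$ of (\ref{tilt}) with $d=0$. Tilting by a decreasing function cannot increase this moment, so $M\le K$. If $\Lambda(a^*)\ge\nu$, then $H_{00}\ge v^*/\nu\ge1$, and Jensen's inequality and (\ref{kap}) give $M\le\psi_0(H_{00})^\alpha\le K(\bar\kappa/v^*)^\alpha$. Otherwise $\bar\kappa/v^*\ge c$, and the same bound follows from $M\le K$. Thus
\begin{equation}\label{g2}
\log\Phi_0\le K+\alpha\Big\{\log\bar\kappa+\log\frac v{v^*}-\log\frac v{\Lambda(T_{01})}\Big\}.
\end{equation}
We may take $\alpha$ as small as we please, and (\ref{g1}) does not involve $\alpha$. Sum (\ref{g1}) and (\ref{g2}) over their groups. For $\alpha$ small, the first two terms in braces are absorbed by the negative terms in (\ref{g1}). This gives $E_2\le K-c(\bar\kappa+J)$.

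\step{The term $E_3$}
To bound $\Delta$, it is enough to bound $\log\{\mu_d(h)/\mu_d(h')\}$ for $h\le h'\le(\nu^2h)\wedge(\nu v)$, where $h$ has the form $\Lambda(a)e^{\beta^Tz}$.

If $h\ge1$, then $\log\{\mu_0(h)/\mu_0(h')\}=\int_h^{h'}\kappa(y)dy/y\le K\bar\kappa$. The same bound holds for $\mu_1(h)=\kappa(h)\mu_0(h)/h$, by (\ref{kap}). If $h<1$, then $\mu_d(h')\ge c$ and $\mu_0(h)\le1$. Under (U), $\mu_1(h)\le K$. Under (R), $\mu_1(h)\le1/h\le\nu/\Lambda(s_0)$, while $\sM_n[0,s_0]\log\{v/\Lambda(s_0)\}\le J$ and $\sM_n[0,s_0]\ge c$. Since $\bar\kappa\ge c$, we get $\Delta\le K(\bar\kappa+J)$ in all cases.

Let $G_\beta(z)=G\{z':\beta^Tz'\le\beta^Tz\}$. Because $\mu_d$ decreases, $D_d(A)\ge\nu^{-2}G_\beta(z)\chi_d(A,z)$. Also $D_d(A)\ge e^{-\Delta}\chi_d(A,z)$. Hence
\[
\frac{\chi_d(A,z)}{D_d(A)}\le\frac{2\nu^2}{G_\beta(z)+e^{-\Delta}} .
\]
Ordering the atoms of $G$ by the value of $\beta^Tz$ shows that
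\[
\sum_z\frac{G\{z\}}{G_\beta(z)+e^{-\Delta}}\le\int_0^1\frac{dy}{y+e^{-\Delta}}\le1+\Delta .
\]
The inequality $\log y\le\rho y-\log\rho$ now gives $E_3\le2\nu^2\rho(1+\Delta)+K_\rho$. Adding the three bounds and taking $\rho$ small proves the claim.\done

Define $\tilde\eta_n=(\gamma^\circ,\tilde\Lambda_n,\tilde G_n)$ by $d\tilde\Lambda_n=d\sN_n/w_1$ and $d\tilde G_n\propto d\sQ_n/w_2$. By (\ref{comp}) and (E2), $\tilde\eta_n\to\eta^\circ$, so $\tilde\eta_n$ is eventually in the maximization domain. By Lemma \ref{smooth},
\[
\ell_n(\tilde\eta_n)\to\ell^\circ=-\int\log w_1\,d\sN-\int\log w_2\,d\sQ+PR_{\eta^\circ}.
\]

\medskip\noindent{\bf Claim B:} The sets $\mathcal S_n=\{\eta:\ell_n(\eta)\ge\ell_n(\tilde\eta_n)\}$ satisfy $\sup_{\eta\in\mathcal S_n}\|\eta-\eta^\circ\|\to0$.

\pf Take $\eta_n\in\mathcal S_n$ along any subsequence. It suffices to find a further subsequence that converges to $\eta^\circ$. By Claim A, the associated quantities $\bar\kappa_n$, $J_n$ and $\Delta_n$ are bounded.

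\step{Rescaling}
Put $B_n=\Lambda_n/v_n$. Pass to a subsequence along which $\gamma_n\to\gamma$, $v_n\to v\in[1,\infty]$, $B_n\to B$ pointwise, and $G_n\to G$ weakly. Write $dB$ for the weak limit of $dB_n$. Since $\sM_n[0,t]\log\{1/B_n(t)\}\le J_n$, we have $B(t)>0$ for all $t>0$. Applying (E2) to $k\wedge\log(1/B_n)$, letting $k\to\infty$ and using $\sM\ge c\,\sN$, we also get
\begin{equation}\label{intB}
\int\log(1/B)\,d\sN<\infty .
\end{equation}

Put $\mu_0^{(n)}(h)=\mu_0(v_nh;\theta_n)/\mu_0(v_n;\theta_n)$. If $v<\infty$, this converges to $\mu_0^*(h)=\mu_0(vh;\theta)/\mu_0(v;\theta)$. If $v=\infty$, then $b=b(\theta)=\lim\bar\kappa_n$ is finite, and Assumption 6(ii) gives
\[
\mu_0^{(n)}(h)=\exp\Big\{-\int_1^h\kappa(v_ny;\theta_n)\frac{dy}y\Big\}\to\mu_0^*(h)=h^{-b}.
\]
In either case $\mu_0^*$ is the Laplace transform of a measure $F_*$ with $F_*(0,\infty)>0$, and $F_*$ is infinite exactly when $v=\infty$. Each function $\mu_k^{(n)}=(-d/dh)^k\mu_0^{(n)}$ is convex. By induction on $k$, it converges to $\mu_k^*=(-d/dh)^k\mu_0^*$ locally uniformly on $(0,\infty)$.

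The value of (\ref{ell}) is unchanged when $\Lambda_n$ and $\mu_k$ are replaced by $B_n$ and $\mu_k^{(n)}$. Let $R_n$ be the function $R_{\eta_n}$ after this replacement, and let $R_*$ be the same expression formed from $(\beta,\mu_k^*,B,G)$. Then $R_n\to R_*$ pointwise. From $\Phi_d\le1$ and $\Delta_n\le K$ we have
\begin{equation}\label{Rup}
R_n\le K-\sum\delta\log B_n(T),\qquad R_*\le K-\sum\delta\log B(T).
\end{equation}
By (\ref{intB}), the positive part of $R_*$ is integrable.

\step{Passage to the limit}
Fix $\eps>0$. On $\{A\ge\eps\}$, the arguments of the $\mu_k^{(n)}$ eventually stay in a compact subset of $(0,\infty)$. The functions $I(A\ge\eps)R_n$ therefore lie in a single class $\mathcal F_k$. By (E2) and bounded convergence, $\Pn I(A\ge\eps)R_n\to PI(A\ge\eps)R_*$.

By (\ref{Rup}) and (\ref{E1}), the sets with $A<\eps$ contribute at most $K\rho+K_\rho\{\Pn I(A<\eps)\}^{1/2}$ to the first and third terms of (\ref{ell}) together. To the remaining point-mass terms apply $\log y\le y\phi-1-\log\phi$, with positive continuous functions $\phi_1$ on $[0,\tau]$ and $\phi_2$ on $\cZ$. In the limit,
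\begin{align*}
\ell^\circ\le{}&\int\phi_1dB-PI(A\ge\eps)\sum\delta\{1+\log\phi_1(T)\}+\int\phi_2dG-\int(1+\log\phi_2)\,d\sQ\\
&+PI(A\ge\eps)R_*+K\rho+K_\rho\Pr(A<\eps)^{1/2}.
\end{align*}
Let $\eps\downarrow0$ and then $\rho\downarrow0$.

Let $b_1$ and $b_2$ be the densities of the absolutely continuous parts of $dB$ and $G$ with respect to $d\Lambda^\circ$ and $G^\circ$. By Lusin's theorem, the resulting inequality extends to Borel functions $\phi_l$ that are bounded away from zero and infinity. Take $\phi_l$ to be $w_l/b_l$ truncated to $[1/k,k]$, except that $\phi_l=1/k$ on a null set carrying the singular part. Letting $k\to\infty$ and using (\ref{comp}) gives
\[
\ell^\circ\le\int\log(b_1/w_1)\,d\sN+\int\log(b_2/w_2)\,d\sQ+PR_* .
\]
No term on the right is $+\infty$, so all are finite. Thus $P\log\cR\ge0$, where
\[
\cR=e^{R_*-R_{\eta^\circ}}\prod_d\Big\{b_2(Z_{d0})\prod_{j\ge1}b_1(T_{dj})^{\delta_{dj}}\Big\}.
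\]

\step{Identification of the limit}
Factor $\cR$ as $\cR_P\cR_0\cR_1$, corresponding to the probands and the two groups of relatives. In Model II, $P\cR_P=1$. In Model I, $P\cR_P\le1$ because $b_2\,dG^\circ\le dG$.

Put $B^c(t)=\int_0^tb_1d\Lambda^\circ$, so that $B-B^c$ is nonnegative and nondecreasing. The mean of $\cR_d$ given $(A,W_0,W_1)$ is the average of
\begin{equation}\label{sub}
\prod_{j\ge1}\Big\{\int_0^{C_{dj}}y_je^{-y_jB(t)}dB^c(t)+e^{-y_jB(C_{dj})}\Big\},\qquad y_j=\omega e^{\beta^TZ_{dj}},
\end{equation}
under the law (\ref{tilt}) formed from $(\beta,F_*,B)$. Each factor would equal 1 if $B$ were replaced by $B^c$, and so it is at most 1. Hence $P\cR\le1$. Together with $P\log\cR\ge0$, this forces $\cR=1$ a.s.

Conditioning on $(A,W_0,W_1)$ gives $\cR_P\ge1$, and so $\cR_P=1$. Conditioning also on the data of family $d$ gives $\cR_d\ge1$, and so $\cR_d=1$. If $B(\tau)>B^c(\tau)$, then on $\cE$ the first factor in (\ref{sub}) for $d=0$ would be less than 1 for all $\omega>0$, a contradiction. Thus $B=B^c$, and $(\beta,F_*,B)$ satisfies the hypotheses of Lemma \ref{ident}.

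By that lemma $F_*$ is finite, so $v<\infty$. Moreover $\beta=\beta^\circ$, $B=\lambda\Lambda^\circ$ and $\mu_0(v\lambda h;\theta)=\mu_0(h;\theta^\circ)$. Assumption 3(a) gives $\theta=\theta^\circ$, and then $v\lambda=1$. Hence $\Lambda_n\to vB=\Lambda^\circ$, and the convergence is uniform because $\Lambda^\circ$ is continuous. Finally, in Model I the equality $\cR_P=1$ shows that $b_2$ is a.e.\ constant, and $P\cR_P=1$ shows that $G$ has no singular part. Thus $G=G^\circ$.\done

By Claim B and Lemma \ref{smooth}, for large $n$ the jumps of $\Lambda$ and the function $R_\eta$ are bounded on $\mathcal S_n$. The defining inequality then keeps all point masses away from zero. So $\mathcal S_n$ is a nonempty compact subset of a Euclidean space, on which $\ell_n$ is continuous. This proves Theorem \ref{main}(a), and also its weighted version.

\subsection{A linear representation of $\hat\eta-\eta^\circ$}
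Define the information operator $\sigma:\HH\to\HH$ by
\[
\sigma g=\Big(0,\ w_1g_1,\ w_2g_2+\int g_2dG^\circ\Big)-P\ddot R(g\cdot\eta^\circ),
\]
with the expectation taken pointwise. The term $\int g_2dG^\circ$ removes the indeterminacy in the scale of $G$.

Put $\zeta=\eta-\eta^\circ$. Since $BV$ and $C^p(\cZ)$ are Banach algebras, $\|g\cdot\eta-g\cdot\eta^\circ\|\le K\|g\|\|\zeta\|$. Lemma \ref{smooth} then gives, uniformly in $X$ and $\|g\|\le1$,
\begin{equation}\label{diff}
S_\eta g-Sg=(g\cdot\eta-g\cdot\eta^\circ)(\dot R_{\eta^\circ})+\zeta\{\ddot R(g\cdot\eta^\circ)\}+o(\|\zeta\|).
\end{equation}
Taking expectations,
\begin{equation}\label{lin}
PS_\eta g=-\zeta(\sigma g)+\zeta_2(\cZ)\int g_2dG^\circ+o(\|\zeta\|).
\end{equation}
Along $\eta_s=\eta^\circ+s\,g'\cdot\eta^\circ$, the score $S_{\eta_s}g$ has mean zero under $\eta_s$. Differentiating this identity at $s=0$ and using (\ref{lin}), we get
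\begin{equation}\label{info}
(g'\cdot\eta^\circ)(\sigma g)=P(Sg\,Sg')+\int g_2dG^\circ\int g_2'dG^\circ .
\end{equation}

\medskip\noindent{\bf Claim C:} The operator $\sigma$ has a bounded inverse on $\HH$.

\pf The map $\sigma_0g=(g_0,w_1g_1,w_2g_2)$ is an isomorphism of $\HH$, and
\begin{equation}\label{cpt}
\|(\sigma-\sigma_0)g\|\le K\|g\cdot\eta^\circ\|\le K\Big(|g_0|+\int|g_1|d\Lambda^\circ+\int|g_2|dG^\circ\Big).
\end{equation}
By the theorems of Helly and Arzel\`a--Ascoli, every bounded sequence in $\HH$ has a pointwise convergent subsequence. By (\ref{cpt}) and bounded convergence, $\sigma-\sigma_0$ is compact.

If $\sigma g=0$, then (\ref{info}) with $g'=g$ and Lemma \ref{zero} give $g\cdot\eta^\circ=0$. Then (\ref{cpt}) gives $\sigma_0g=0$, so $g=0$. The Fredholm alternative completes the proof.\done

The class of functions $S_\eta g$, with $\eta$ near $\eta^\circ$ and $\|g\|\le1$, is Donsker by (E1). Indeed, $S_\eta g$ is a Lipschitz function of the following bounded quantities:
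\begin{itemize}
\item $\gamma$, $g_0$, the family sizes, the failure indicators, the covariates, and the $g_2(Z_{d0})$;
\item the values of $\Lambda$, $g_1$ and $\int_0^\cdot g_1d\Lambda$ at $A$ and at the $T_{dj}$;
\item the $G$-integrals of $\chi_d(A,\cdot)$, of $g_2\chi_d(A,\cdot)$, and of the first derivatives of $\chi_d(A,\cdot)$ in $(\gamma,\Lambda(A))$.
\end{itemize}
The quantities in the last group are uniformly Lipschitz functions of the monotone function $\Lambda(A)$, so they have uniformly bounded variation in $A$.

By (\ref{diff}) and consistency, $\sup_{X,\|g\|\le1}|S_{\hat\eta}g-Sg|\to0$. Asymptotic equicontinuity therefore gives $(\Pn-P)(S_{\hat\eta}g-Sg)=o_P(n^{-1/2})$, uniformly in $\|g\|\le1$.

For large $n$, $\hat\gamma$ is an interior point and $\hat\Lambda(\tau)<\Lambda_{max}$. As $\ell_n$ is invariant under rescaling of $G$, we have $\Pn S_{\hat\eta}g=0$ for all $g\in\HH$. Since $\hat G$ and $G^\circ$ both have mass 1, (\ref{lin}) gives
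\[
(\hat\eta-\eta^\circ)(\sigma g)=\Pn Sg+o_P(n^{-1/2}+\|\hat\eta-\eta^\circ\|)
\]
uniformly in $\|g\|\le1$. Claim C shows first that $\|\hat\eta-\eta^\circ\|=O_P(n^{-1/2})$, and then that
\begin{equation}\label{rep}
\sup_{\|g\|\le1}\Big|\sqrt n(\hat\eta-\eta^\circ)(g)-n^{-1/2}\sum_{i=1}^n\xi_i\,(S\sigma^{-1}g)(X_i)\Big|=o_P(1).
\end{equation}

\subsection{Asymptotic normality and efficiency}
\step{Step I: weak convergence}
Take $\xi_i\equiv1$ in (\ref{rep}). Let $g$ range over the coordinate vectors of $\RR^{p+q}$ and over the elements $(0,I_{[0,t]},0)$, $t\le\tau$. The corresponding functions $S\sigma^{-1}g$ form a mean-zero Donsker class. This gives the weak convergence in (b).

\step{Step II: efficiency}
Consider the paths $\eta^\circ+s\,g'\cdot\eta^\circ$ with $\int g_2'dG^\circ=0$, combined with bounded perturbations of the other unspecified laws. Suppose first that all censoring ages are observed. In Model I, the scores for these other laws are functions of $A$ and sums $\sum_d\varphi(A,W_d)$ with $\E\{\varphi(A,W_d)\mid A,Z_{d0}\}=0$. In Model II, they are symmetric functions of $(A,W_0,W_1)$. By the conditional mean properties in Section 8.2, they are orthogonal to every $Sg$. Passing to the observed data replaces them by their conditional expectations given $X$, which preserves this orthogonality.

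Along such a path, the derivative of $\eta(g)$ is
\begin{equation}\label{grad}
(g'\cdot\eta^\circ)(g)=P\{(S\sigma^{-1}g)(Sg')\},
\end{equation}
by (\ref{info}). Thus $S\sigma^{-1}g$ is a gradient of $\eta(g)$. It is itself a score, because adding a constant to the third component of a direction does not change the score. It is therefore the efficient influence function.

An estimator that is asymptotically linear with the efficient influence function is regular and efficient, and coordinatewise efficiency together with a tight limit gives efficiency in $\ell^\infty$ (van der Vaart, 1998, Lemma 25.23 and Theorem 25.48). This proves (c). If $g=(g_0,0,0)$ and $g_0^TVg_0=0$, then (\ref{grad}) with $g'=g$ gives $g_0=0$. So $V$ is nonsingular.

\step{Step III: the bootstrap}
Subtracting the unweighted version of (\ref{rep}) from the weighted one gives, uniformly in $\|g\|\le1$,
\[
\sqrt n(\hat\eta^\xi-\hat\eta)(g)=n^{-1/2}\sum_{i=1}^n(\xi_i-1)(S\sigma^{-1}g)(X_i)+o_P(1).
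\]
The multipliers $\xi_i-1$ have mean 0, variance 1 and finite fourth moment, and the class is Donsker. By the conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6), the conditional law of this process converges in probability to the limit law of Step I. This proves (d) and completes the proof of Theorem \ref{main}.\done

\subsection{Proof of Proposition \ref{sharp}}
(a) If Assumption 3(a) fails, then $(\beta^\circ,\theta,\lambda\Lambda^\circ,G^\circ)$ gives the true law of the data for some $\theta\ne\theta^\circ$.

If Assumption 3(b) fails, then $\vartheta^T\partial_\theta\log\mu_0-\lambda\kappa$ equals a constant $c_0$ at $\theta^\circ$, for some $(\vartheta,\lambda)\ne0$. Since $\kappa$ is not constant, $\vartheta\ne0$. Multiplying by $\mu_0$ and differentiating $k$ times in $h$ gives
\begin{equation}\label{null}
\vartheta^T\partial_\theta\log\mu_k(h)-\lambda h\psi_k(h)=c_0-k\lambda .
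\end{equation}
Take $g_0=(0,\vartheta)$, $g_1\equiv\lambda$ and $g_2=0$. Along this path, every term $\log\mu_k$ in the likelihood has derivative $c_0-k\lambda$. These constants cancel in $L^{(1)}$, and in $L^{(2)}$ they cancel against $\sum\delta\,g_1(T)$. Thus $Sg=0$. The laws of the sample at $s=0$ and $s=n^{-1/2}$ then have total variation distance tending to zero, while the values of $\sqrt n\,\theta$ differ by $\vartheta$. The limit law of a regular estimator would be invariant under translation by $\vartheta$, which is impossible.

(b) Since $L^{(1)}_{\rm I}/L^{(1)}_{\rm II}$ is symmetric, the score of a path in Model I is the corresponding Model II score plus a nuisance score of Model II. So the Model II influence function is a gradient in Model I, and the Model I influence function is its projection on the tangent space. Hence $V_{\rm II}-V_{\rm I}$ is the covariance matrix of their difference.

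Suppose that this matrix is zero. By (\ref{info}), in Model II the Euclidean component of $\sigma^{-1}(g_0,0)$ is $V_{\rm II}g_0$. Choose $g_0$ so that this component is $(\beta^\circ,0)$. The Model II score in the direction $\sigma^{-1}(g_0,0)$ then equals a Model I score, and so their proband parts agree.

Fix an age $a$ outside a null set, and let $\dot r(z)$ be the derivative of $\log r(a,z)$ in this direction. With case covariate $z$ and control covariate $z'$, the Model II proband part is
\[
f(z,z')=\frac{r(a,z')}{r(a,z)+r(a,z')}\{\dot r(z)-\dot r(z')\}.
\]
A Model I proband part is a function of $z$ plus a function of $z'$. Since $f$ is continuous, it follows that $f(z,z')+f(z',z)=f(z,z)+f(z',z')=0$ on the support of $G^\circ$. That is,
\begin{equation}\label{prod}
\{r(a,z)-r(a,z')\}\{\dot r(z)-\dot r(z')\}=0 .
\end{equation}
Put $y=\beta^{\circ T}z$ and $\varphi(y)=\log\kappa\{\Lambda^\circ(a)e^y\}$. Then $r=e^{\varphi(y)}/\Lambda^\circ(a)$ and $\dot r=(y+c_1)\varphi'(y)-c_1$, where $c_1$ is the derivative of $\log\Lambda(a)$.

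For fixed $z'$, the left side of (\ref{prod}) is a real-analytic function of $y$ with infinitely many zeros in a bounded interval. So one of its factors vanishes identically. Thus either $\varphi$ is constant, or $(y+c_1)\varphi'(y)$ is constant. In the second case, setting $y=-c_1$ shows that the constant is zero, and again $\varphi$ is constant. This contradicts the fact that $\kappa$ is not constant.\done

\section{References}
\begin{description}
\item Chatterjee, N., Kalaylioglu, Z., Shih, J. H. and Gail, M. H. (2006). Case-control and case-only designs with genotype and family history data: estimating relative risk, residual familial aggregation, and cumulative risk. {\em Biometrics} {\bf 62}, 36--48.
\item Eriksson, F., Martinussen, T. and Scheike, T. H. (2015). Clustered survival data with left-truncation. {\em Scandinavian Journal of Statistics} {\bf 42}, 1149--1166.
\item Gorfine, M., Bordo, N. and Hsu, L. (2017). A fully nonparametric estimator of the marginal survival function based on case-control clustered age-at-onset data. {\em Biostatistics} {\bf 18}, 76--90.
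\item Gorfine, M., Zucker, D. M. and Hsu, L. (2007). Case-control survival analysis with a general semiparametric shared frailty model -- a pseudo full likelihood approach. arXiv:math/0703300. Published in {\em Annals of Statistics} {\bf 37} (2009), 1489--1517. Our statements about its assumptions refer to the arXiv version.
\item Graber-Naidich, A., Gorfine, M., Malone, K. E. and Hsu, L. (2011). Missing genetic information in case-control family data with general semi-parametric shared frailty model. {\em Lifetime Data Analysis} {\bf 17}, 175--194.
\item Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. {\em Review of Economic Studies} {\bf 60}, 241--246.
\item Hougaard, P. (2000). {\em Analysis of Multivariate Survival Data}. New York: Springer.
\item Hsu, L., Chen, L., Gorfine, M. and Malone, K. (2004). Semiparametric estimation of marginal hazard function from case-control family studies. {\em Biometrics} {\bf 60}, 936--944.
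\item Kosorok, M. R., Lee, B. L. and Fine, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models. {\em Annals of Statistics} {\bf 32}, 1448--1491.
\item Malone, K. E., Daling, J. R., Doody, D. R., Hsu, L., et al.\ (2006). Prevalence and predictors of BRCA1 and BRCA2 mutations in a population-based study of breast cancer in white and black American women ages 35 to 64 years. {\em Cancer Research} {\bf 66}, 8297--8308.
\item Murphy, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. {\em Annals of Statistics} {\bf 22}, 712--731.
\item Murphy, S. A. (1995). Asymptotic theory for the frailty model. {\em Annals of Statistics} {\bf 23}, 182--198.
\item Parner, E. (1998). Asymptotic theory for the correlated gamma-frailty model. {\em Annals of Statistics} {\bf 26}, 183--214.
\item Prentice, R. L. and Breslow, N. E. (1978). Retrospective studies and failure time models. {\em Biometrika} {\bf 65}, 153--158.
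\item Shih, J. H. and Chatterjee, N. (2002). Analysis of survival data from case-control family studies. {\em Biometrics} {\bf 58}, 502--509.
\item van der Vaart, A. W. (1998). {\em Asymptotic Statistics}. Cambridge: Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\em Weak Convergence and Empirical Processes}. New York: Springer.
\item Vardi, Y. (1985). Empirical distributions in selection bias models. {\em Annals of Statistics} {\bf 13}, 178--203.
\item Zeng, D. and Lin, D. Y. (2010). A general asymptotic theory for maximum likelihood estimation in semiparametric regression models with censored data. {\em Statistica Sinica} {\bf 20}, 871--910.
\item Zucker, D. M. and Gorfine, M. (2018). An improved fully nonparametric estimator of the marginal survival function based on case-control clustered data. arXiv:1812.00641.
\end{description}

\end{document}
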